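# Encore: Accuracy Implies Fairness in Robust Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ditto (Li et al., 2021a) suggested that personalization reconciles accuracy, fairness and robustness. The supporting theory covered one family of estimators, a Gaussian population of devices and one attack. We prove a general form of this claim: for personalized methods, accuracy on the benign devices implies fairness. Suppose local sample sizes vary over a range of order $n$. For every model class, population, method and Byzantine attack, the regret under any convex, nondecreasing, 1-Lipschitz fairness objective is at most the regret in average loss plus a dimension-free term. That term is $O(\log^2 n/n)$ for exp-concave losses and $O(\log n/\sqrt n)$ for all bounded losses. The proof also gives Encore, an on-device solver that competes with given reference methods under all these objectives at once. With fixed sample sizes the implication is false in general. It still holds for linear problems with Gaussian noise and arbitrary heterogeneity, with a factor of two and an additive $O(\sigma^2\sqrt d\log d/n)$. All three rates are optimal up to logarithms.

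## 1 Introduction

A federated system should be accurate, should not leave some devices with poor models, and should withstand malicious participants. For a single global model these goals compete. Li et al. (2021a) observed that personalization eases the competition, and proposed Ditto, which regularizes local models toward a global one. In a Gaussian linear model, they proved that the most accurate regularization strength also minimizes the variance of the loss across benign devices, among Ditto's solutions. They left more general models, other attacks and other personalized methods open.

Their proof relies on the symmetry of a Gaussian posterior. When a posterior is skewed, the prediction that is best on average differs from the one that protects unlucky devices. We ask how large this conflict can be when the model, the population and the attack are all arbitrary. Our contributions are as follows.

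- We show that any fairness advantage of one personalized method over another can be converted into an almost equal gain in average accuracy (Theorem 1). Every nearly most accurate method is therefore nearly the fairest. An attacker can cause unfairness only by causing comparable damage to average accuracy.
- We give Encore, a polynomial-time local solver that needs neither a prior nor a choice of fairness objective (Theorem 2).
- For linear problems we prove the implication at every fixed sample size, with no assumption on the population (Theorem 3).
- We prove lower bounds that match all three rates up to logarithms (Theorem 4).

## 2 Background & Related Work

**Setup.** Let $H$ be the set of benign devices. Device $k$ holds the first $N_k$ samples of an i.i.d. stream from $P_k$, and the streams are independent. A model $v$ has test loss $F_k(v)=\mathbb E_{z\sim P_k}f(v,z)$.

A *method* maps the held samples and an auxiliary variable to personalized models $(v_k)_{k\in H}$. The auxiliary variable may contain random seeds or poisoned datasets. Given the $P_k$, it is independent of the benign streams and sample sizes. A *population* is an arbitrary joint prior on $(P_k)_{k\in H}$. We write $C,c_0,c_1$ for positive absolute constants.

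**Robustness in Federated Learning.** Heterogeneity imposes an error floor on Byzantine-robust global training (Karimireddy et al., 2022). Accuracy guarantees for personalized models under contamination appear in Duan and Wang (2023), Allouah et al. (2024) and Tian et al. (2026). We use the measure of Li et al. (2021a).

**Definition 1 (Robustness).** An attack may control any number of additional devices, read every held benign sample, and send arbitrary messages. An algorithm together with an attack is a method $V$. Its average loss is
$$R(V)=\frac1{|H|}\sum_{k\in H}\mathbb E F_k(v_k).$$
For a given population, its accuracy regret is $\mathrm{Reg}(V)=R(V)-\inf_U R(U)$. The infimum includes methods that know $H$ and the population and face no attack.

**Fairness in Federated Learning.** Fair objectives give more weight to devices with large losses.

**Definition 2 (Fairness).** A *fairness objective* is a convex, nondecreasing, 1-Lipschitz function $\varphi:[0,\infty)\to\mathbb R$. Put
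$$R_\varphi(V)=\frac1{|H|}\sum_{k\in H}\mathbb E\,\varphi(F_k(v_k)),\qquad \mathrm{Reg}_\varphi(V)=R_\varphi(V)-\inf_U R_\varphi(U).$$

After rescaling on a bounded range, this covers the powers in $q$-FFL (Li et al., 2020) and the exponentials in TERM (Li et al., 2021b). The hinges $(x-c)_+$ determine the mean loss of any worst fraction of devices. Variance is not monotone, so we treat it separately in Corollary 2. Recent work such as Sun et al. (2026) protects a particular fair objective through screening. Our results apply to all these objectives together.

**Accuracy versus Other Objectives.** Lin et al. (2022) analyze another personalized method on linear problems similar to Ditto's. Kalogerias et al. (2020) and Koumpis and Kalogerias (2021) relate the trade-off between the mean and the conditional variance of squared error to posterior skewness. Their bounds depend on the posterior, whereas ours are uniform over populations.

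Closest in spirit, Błasiok et al. (2023) show that loss minimization gives multicalibration for most network sizes. We share their idea that a fairness violation can be turned into a loss improvement. Here the resource is local data rather than model size, and the losses to be protected are unobserved.

**Techniques.** We use exponential weights (Vovk, 1990), specialists (Freund et al., 1997) and Markov priors on expert sequences (Koolen and de Rooij, 2008). Christiano (2016) used specialists for robust collaboration. Our treatment of non-monotone learning curves is related in aim to Bousquet et al. (2022).

Lemma 3 is in the style of the identities of Ghirlanda and Guerra (1998). Related concentration results in inference average over a perturbation (Barbier, 2019) or assume a differentiable limiting free energy (Chen and Issa, 2025). Lemma 3 needs neither.

## 3 Encore: Converting Fairness into Accuracy

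In Sections 3.1 and 3.2, $f$ takes values in $[0,B]$ with $B\ge1$. We call $f$ *$\eta$-exp-concave*, for $\eta\in(0,1]$, if models can be averaged and $v\mapsto e^{-\eta f(v,z)}$ is concave. Averaging may be done on predictions. Squared loss and clipped cross-entropy therefore qualify even for neural networks, provided ensembles are allowed.

### 3.1 The Reduction

We say that the sample sizes have *spread* $n$ if:

- they are independent of each other and of everything else; and
- each has a unimodal probability mass function bounded by $1/n$.

For example, $N_k$ may be uniform on $\{n+1,\dots,2n\}$ or geometric with mean $n$. Define
$$\Gamma_n=\begin{cases}C\log^2(e+Bn)/(\eta n)&\text{if $f$ is $\eta$-exp-concave},\\ CB\log(e+n)/\sqrt n&\text{in general.}\end{cases}$$

**Theorem 1 (Fairness converts into accuracy; proof in Appendix A).** *Suppose the sample sizes have spread $n$. For any methods $V,U$ there is a method $V^+$, using them as black boxes, such that for all distributions $(P_k)$ and all fairness objectives $\varphi$,*
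$$R_\varphi(V)-R_\varphi(U)\le R(V)-R(V^+)+\Gamma_n .$$

Since $V^+$ does not depend on the distributions, we can average over a population and optimize over $U$.

**Corollary 1 (Accuracy implies fairness).** *With spread $n$, every population, method $V$ and fairness objective $\varphi$ satisfy*
$$\boxed{\mathrm{Reg}_\varphi(V)\le \mathrm{Reg}(V)+\Gamma_n.}$$

Let $X_V$ be the test loss of a uniformly random benign device. Its variance is the expected across-device variance of Li et al. (2021a) plus the variance of the network average.

**Corollary 2 (Variance; proof in Appendix A.3).** *With spread $n$, any two methods satisfy*
$$|\operatorname{Var}X_V-\operatorname{Var}X_U|\le 2B\big(\mathrm{Reg}(V)+\mathrm{Reg}(U)+\Gamma_n\big).$$
*If $R(U)\ge R(V)$ and $c\in[0,B]$ solves $\mathbb E\max(X_V,c)=R(U)$, then*
$$\operatorname{Var}X_U\ge \operatorname{Var}\max(X_V,c)-2B\big(\mathrm{Reg}(V)+\Gamma_n\big).$$

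**Observations.**

- *Robustness implies fairness.* If an algorithm has accuracy regret at most $\varepsilon$ under a class of attacks, its fairness regret under those attacks is at most $\varepsilon+\Gamma_n$.
- *Small minorities are covered.* The mean loss of the worst $\beta$-fraction is $\min_c\{c+\mathbb E(X_V-c)_+/\beta\}$. The most accurate method minimizes it to within $\Gamma_n/\beta$.
- *Further variance reduction amounts to leveling down.* Take $V$ to be most accurate. No method improves by more than $2B\Gamma_n$ on simply raising the smallest losses of $V$ to a common level.
- *Personalization is essential.* Suppose two thirds of the devices always see label 1 and the rest see label 0. The best common prediction under squared loss gives the minority loss $4/9$. Predicting $1/2$ gives everyone loss $1/4$. This conflict persists at every sample size.

**Intuition.** A device could reserve $s$ samples to choose between $V$ and $U$. This costs about $s/n$ in lost training data and leaves a selection error of $1/s$, or $s^{-1/2}$ for general losses. Balancing gives only $n^{-1/2}$ and $n^{-1/3}$.

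We use convexity to do better. For the hinge $(x-c)_+$, fairness and accuracy agree as long as both methods have losses above $c$. Once some model has loss below $c$, we keep it in reserve. It remains to remove later excursions of $V$ above $c$, which may be too brief to detect. We therefore replay each model for several rounds. If the reserve lies $W$ below $c$, a replay length of about $(\log n)/W$ makes an excursion worth the cost of identifying it. The resulting delay costs only $O(\log n)$ for each dyadic value of $W$.

### 3.2 Encore Solver

Consider one device over $T$ rounds. In round $t$ it receives reference models $u_t^1,\dots,u_t^M$, selects $v_t$, and then sees a fresh sample $z_t$. The references may depend arbitrarily on the past.

A *schedule* $e$ names a model $e_t$ in each round. It fixes an index $i\le M$ and names $u_t^i$ until its first restart. It has two kinds of instructions.

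- A **restart** at round $a$ specifies a reserve $h\in\{v_a,u_a^i\}$, a period $s\in\{1,\dots,T\}$ and an offset $r\in\{0,\dots,T\}$. It remains in force until the next restart. Its checkpoints are $a+r,a+r+s,\dots$. The schedule names $h$ before the first checkpoint. From then on it names $v_j$, where $j$ is the latest checkpoint.
- A **veto** at checkpoint $j$ replaces $v_j$ by $h$ until the next checkpoint or restart.

The prior on schedules chooses $i$ uniformly. Independently in each round, it restarts with probability $1/(2T)$, using uniform parameters, and vetoes with probability $1/(2T)$. Vetoes away from checkpoints have no effect. A schedule with $q$ instructions has prior mass at least
$$\frac1{4M}(8T^3)^{-q}.\tag{1}$$

For a distribution $Q$ on models, let $\mathrm{Mix}(Q)$ be its mean in the exp-concave case and a random draw from $Q$ otherwise.

> **Algorithm 1: Encore.** Initialize $w(e)$ to the prior. For $t=1,\dots,T$:
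>
> 1. Receive $u_t^1,\dots,u_t^M$.
> 2. Restrict $w$ to the schedules that do not name $v_t$ in round $t$. Let $Q_t$ be the resulting distribution of $e_t$.
> 3. Select $v_t=\mathrm{Mix}(Q_t)$.
> 4. Observe $z_t$, and multiply each $w(e)$ by $\exp\big(\eta[f(v_t,z_t)-f(e_t,z_t)]\big)$.

The prior is a Markov chain with $O(MT^3)$ states, which record $i$, the current restart and the current veto status. The forward recursion for hidden Markov models thus implements Algorithm 1 with $\mathrm{poly}(M,T)$ arithmetic operations and loss evaluations.

**Theorem 2 (One solver for all objectives; proof in Appendix A).** *For every local distribution, with test loss $F$, and every fairness objective $\varphi$,*
$$\frac1T\sum_t\mathbb E\varphi(F(v_t))\le\min_{i\le M}\frac1T\sum_t\mathbb E\varphi(F(u_t^i))+\frac{C(\log M+\log^2(e+BT))}{\eta T}$$
*in the exp-concave case. For general losses, with a suitable learning rate, the last term is $CB\sqrt{(\log M+\log^2(e+T))/T}$.*

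**Modularity of Encore.** The references can be Ditto models with different $\lambda$, built on standard, fair or robust global solvers. Encore adds no communication to these. Any reference may be corrupted, provided it does not depend on the device's future samples.

### 3.3 Fixed Sample Sizes in Linear Problems

We now return to the setting analyzed for Ditto and drop all assumptions on the population. Device $k$ observes
$$Y_k=w_k+Z_k,\qquad Z_k\sim\mathcal N(0,\Sigma_k),\qquad F_k(v)=\|v-w_k\|^2.$$
The noises are independent, the matrices $\Sigma_k\succ0$ are known, and $(w_k)_{k\in H}$ has any joint law.

This covers Gaussian linear regression with arbitrary full-rank designs and nonsingular test covariances. There $Y_k$ is the least-squares estimate, in coordinates that make the excess test loss Euclidean. The residuals are part of the auxiliary variable.

Local training has mean loss $\mu_k=\operatorname{tr}\Sigma_k$ and standard deviation $\rho_k=\sqrt{2\operatorname{tr}\Sigma_k^2}$.

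**Theorem 3 (Arbitrary heterogeneity; proof in Appendix B).** *For every population, method $V$ and fairness objective $\varphi$,*
$$\mathrm{Reg}_\varphi(V)\le2\,\mathrm{Reg}(V)+\frac C{|H|}\sum_{k\in H}\rho_k\log(2+\mu_k/\rho_k).$$

Up to a logarithm, the conflict is no larger than the chance disparity of local training. For $\Sigma_k=(\sigma^2/n)I_d$ and $d\ge2$, it is $O(\sigma^2\sqrt d\log d/n)$, compared with a local error of $\sigma^2d/n$.

## 4 Lower Bounds

**Theorem 4 (Proof in Appendix C).** *For all large $n$ and $d$, each of the following holds for some population and hinge objective $\varphi$, with no attack.*

1. *With spread $n$ and squared loss, every method has $\mathrm{Reg}+\mathrm{Reg}_\varphi\ge c_0/n$.*
2. *With spread $n$ and classification error, every method has $\mathrm{Reg}+\mathrm{Reg}_\varphi\ge c_0/\sqrt n$.*
3. *In Section 3.3 with $\Sigma_k=I_d$, every method has $\mathrm{Reg}+\mathrm{Reg}_\varphi\ge c_0\sqrt d$.*
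4. *With $N_k=n$ fixed and squared loss on binary labels, the most accurate method has $\mathrm{Reg}_\varphi\ge c_0$.*

Parts 1–3 show that the additive terms in Corollary 1 and Theorem 3 are optimal up to logarithms. Part 4 shows that Corollary 1 needs some variation in sample sizes.

## 5 Conclusion and Future Work

The agreement between accuracy and fairness found for Ditto extends to personalized learning in general, up to a remainder that we determine within logarithms. For the objectives of Definition 2, it suffices to design algorithms that keep benign average accuracy near optimal under attack.

We do not bound that accuracy regret itself, which depends on the population and the attack. Our guarantees hold in expectation, and they do not control the single worst device in a very large network. It remains open whether the logarithms are necessary, and which non-Gaussian models admit a version of Theorem 3.

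# Appendix

**Contents.** Appendix A proves Theorems 1 and 2 and Corollary 2. Appendix B proves Theorem 3. Appendix C proves Theorem 4. Notation is local to each appendix.

## A Analysis of Encore

### A.1 A Short Schedule for Every Learning Curve

Fix a reference index $i$. Write $x_t=F(v_t)$ and $y_t=F(u_t^i)$, and put
$$\gamma=\eta^{-1}\log(8T^3),\qquad L=1+\log_2(1+BT).$$

**Lemma 1.** *Let $c\in[0,B]$, and let $(x_t),(y_t)$ be any sequences in $[0,B]$. There is a random schedule $e$, with $q$ instructions, such that*
$$\mathbb E\Big[\sum_tF(e_t)+\gamma q\Big]\le\sum_t\big[x_t-(x_t-c)_++(y_t-c)_+\big]+2\gamma L+1 .$$
*The model named in round $t$ depends only on $(x_j,y_j)_{j\le t}$ and on independent random offsets. The expectation is over these offsets.*

*Proof.* Let $b=c+1/T$, and define the nondecreasing depth
$$D_t=b-\min_{j\le t}\min(x_j,y_j).$$
While $D_t<1/T$, follow $u_t^i$. In these rounds $x_t,y_t>c$, so the summand on the right equals $y_t=F(e_t)$.

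The remaining rounds split into intervals
$$I_W=\{t:W\le D_t<2W\},\qquad W\in\{1/T,\,2/T,\,4/T,\dots\}.$$
Since $D_t\le B+1/T$, at most $L$ of them are nonempty. Fix a nonempty $I=I_W$ with first round $a$. The running minimum is attained at round $a$, so some $h\in\{v_a,u_a^i\}$ has $F(h)\le b-W$. Moreover,
$$x_t>b-2W\ge F(h)-W\qquad(t\in I).\tag{2}$$

Restart at $a$ with reserve $h$, period $s=\lceil\gamma/W\rceil$ and offset uniform on $\{0,\dots,s-1\}$. Truncating the period and offset at $T$ does not change the named models, so this restart is admissible. Call $t$ *bad* if $x_t>b$, and veto exactly the bad checkpoints. Put $\tilde x_t=F(h)$ for bad $t$ and $\tilde x_t=x_t$ otherwise.

Each $t\in I$ is a checkpoint with probability $1/s$. If it is one, the loss $\tilde x_t$ is incurred for $\lambda_t=\min(s,\max I-t+1)$ rounds. Before the first checkpoint the loss is $F(h)$. Hence
$$\mathbb E\sum_{t\in I}\big(F(e_t)-F(h)\big)=\sum_{t\in I}\frac{\lambda_t}s\big(\tilde x_t-F(h)\big)\le\sum_{t\in I}\big(\tilde x_t-F(h)\big)+(s-1)W .$$
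The inequality uses (2) and the fact that $\lambda_t<s$ for at most $s-1$ rounds. Also $(s-1)W\le\gamma$.

The expected number of instructions in $I$ is $1+\#\{\text{bad }t\in I\}/s$. Since $\gamma/s\le W$, their expected cost is at most $\gamma$, plus $W$ per bad round. For bad $t$ we have $\tilde x_t+W\le b$. The total contribution of $I$ is therefore at most
$$\sum_{t\in I}\min(x_t,b)+2\gamma .$$
Finally, $\min(x_t,b)\le x_t-(x_t-c)_++1/T$. Summing over the intervals proves the lemma. ∎

This schedule depends on the true test losses. It is used only in the analysis.

### A.2 Competing with Schedules

We analyze two procedures together.

- The *active* procedure is Algorithm 1, with output $A_t=v_t$.
- In the *passive* procedure, $v_t$ is supplied externally before $z_t$ is drawn. The output is $A_t=\mathrm{Mix}(Q_t)$, with $Q_t$ formed from all schedules. The update multiplies $w(e)$ by $\exp(\eta[f(A_t,z_t)-f(e_t,z_t)])$.

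For $A=\mathrm{Mix}(Q)$ and every $z$,
$$\mathbb E_A\,\mathbb E_{h\sim Q}\,e^{\eta(f(A,z)-f(h,z))}\le e^{\eta\xi}.\tag{3}$$
In the exp-concave case, Jensen's inequality gives $\xi=0$. In the general case we rescale to $B=1$. Hoeffding's lemma, applied to the two independent draws, then gives $\xi=\eta/4$ for every $\eta>0$.

**Lemma 2.** *Both procedures satisfy, for every $i$ and every fairness objective $\varphi$,*
$$\sum_t\mathbb E\big[\varphi(x_t)-\varphi(y_t)\big]\le\sum_t\mathbb E\big[x_t-F(A_t)\big]+\frac{\log 4M}\eta+2\gamma L+1+T\xi .$$

*Proof.* By (3), the expected total weight grows by a factor of at most $e^{\eta\xi}$ per round. This also holds in the active procedure, where schedules that name $v_t$ keep their weight. By Jensen's inequality, the final weight of any randomly selected schedule $e$ satisfies $\mathbb E\log w(e)\le T\eta\xi$. Together with (1), this gives
$$\mathbb E\sum_tf(A_t,z_t)\le\mathbb E\Big[\sum_tf(e_t,z_t)+\gamma q\Big]+\frac{\log4M}\eta+T\xi .$$

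Take $e$ from Lemma 1. Both $A_t$ and $e_t$ are determined before $z_t$ is drawn, so we may replace $f(\cdot,z_t)$ by $F$ inside the expectations. Lemma 1 now proves the claim for $\varphi(x)=(x-c)_+$.

On $[0,B]$, every fairness objective has the form $\varphi(0)+\int(x-c)_+\,\nu(dc)$ for a probability measure $\nu$ on $[0,B]$. Any unused mass is placed at $c=B$. The procedures do not depend on $c$, so integrating against $\nu$ finishes the proof. ∎

### A.3 Proofs of the Main Statements

*Proof of Theorem 2.* In the active procedure, $F(A_t)=x_t$. The exp-concave bound follows from Lemma 2 with $\xi=0$. For general losses rescaled to $B=1$, take $\eta=\sqrt{(\log M+\log^2(e+T))/T}$. ∎

*Proof of Theorem 1.* Fix a device $k$, and let $p$ be the mass function of $N_k$. Let $v^{(j)},u^{(j)}$ be its models under $V,U$ when $N_k$ is set to $j$ and everything else is unchanged. They depend on its stream only through the first $j$ samples. Since $N_k$ is independent of everything else,
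$$\mathbb E\varphi(F_k(v_k))=\sum_jp(j)\,\mathbb E\varphi(F_k(v^{(j)})),$$
and likewise for $U$.

For a finite interval $I$ of sample sizes, run the passive procedure with $M=1$ and rounds indexed by $j\in I$. Its inputs in round $j$ are $v^{(j)}$ and $u^{(j)}$, and its fresh sample is the $(j+1)$-st of the stream. Its output $A^I_j$ needs only the first $j$ samples. Lemma 2 gives
$$\sum_{j\in I}\mathbb E\Big[\varphi(F_k(v^{(j)}))-\varphi(F_k(u^{(j)}))-F_k(v^{(j)})+F_k(A_j^I)\Big]\le G(|I|).\tag{4}$$
Here $G(T)=C\log^2(e+BT)/\eta$ or $G(T)=CB\sqrt T\log(e+T)$. Both are nonnegative and concave on $[0,\infty)$; the second is a geometric mean of concave functions.

By unimodality, $I_\tau=\{j:p(j)>\tau\}$ is an interval. Also $\int_0^{1/n}|I_\tau|\,d\tau=1$. Define $V^+$ on device $k$ as follows: given $N_k=j$, draw $\tau$ uniformly from $(0,p(j))$ and output $A_j^{I_\tau}$.

Integrate (4) with $I=I_\tau$ over $\tau\in(0,1/n)$. The left side becomes device $k$'s term in $R_\varphi(V)-R_\varphi(U)-R(V)+R(V^+)$. By Jensen's inequality, the right side is at most $G(n)/n=\Gamma_n$. Average over $k$. ∎

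*Proof of Corollary 2.* Put $\varepsilon=\mathrm{Reg}(V)+\Gamma_n$. Corollary 1 gives
$$\mathbb E(X_V-t)_+\le\mathbb E(X_U-t)_++\varepsilon\qquad(t\in[0,B]).$$
Since $\mathbb EX^2=2\int_0^B\mathbb E(X-t)_+dt$, we get $\mathbb EX_V^2\le\mathbb EX_U^2+2B\varepsilon$. Also $R(U)^2-R(V)^2\le2B\,\mathrm{Reg}(U)$. These bounds and symmetry prove the first claim.

For the second, let $X'=\max(X_V,c)$. For $t\le c$,
$$\mathbb E(X'-t)_+=R(U)-t\le\mathbb E(X_U-t)_+.$$
For $t>c$, we have $\mathbb E(X'-t)_+=\mathbb E(X_V-t)_+$. Integrating gives $\mathbb E(X')^2\le\mathbb EX_U^2+2B\varepsilon$, and the two means are equal. ∎

## B Linear Problems with Arbitrary Heterogeneity

Fix a device, and condition on the other devices' data and the auxiliary variable. Then $Y=w+Z$, where $w$ has some prior $\pi$ and $Z\sim\mathcal N(0,\Sigma)$ is independent of $w$. Each method is now a function of $Y$. Our bounds do not depend on $\pi$, so the conditioning can be removed at the end.

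Let $\bar w=\mathbb E[w\mid Y]$ and $m=\mathbb E[\|w-\bar w\|^2\mid Y]$. Given $Y$, draw independent posterior samples $\theta_1,\theta_2$, and put
$$\zeta_i=\theta_i-\bar w,\qquad \delta_i=\|\zeta_i\|^2-m,\qquad D=\tfrac12\|\theta_1-\theta_2\|^2 .$$
Then
$$D-m=\tfrac12(\delta_1+\delta_2)-\langle\zeta_1,\zeta_2\rangle,\qquad \mathbb E[D\mid Y]=m.\tag{5}$$

Each $Y-\theta_i$ has the law of $Z$, and $D\le\|Y-\theta_1\|^2+\|Y-\theta_2\|^2$. Since $\rho^2\le2\mu^2$,
$$\mathbb ED^2\le4(\mu^2+\rho^2)\le12\mu^2.\tag{6}$$

### B.1 An Identity for Two Posterior Samples

**Lemma 3.** *For every measurable $g$ with $\mathbb Eg(D)^2<\infty$,*
$$\big|\mathbb E[g(D)(D-m)]\big|\le\tfrac52\,\rho\,\sqrt{\operatorname{Var}g(D)} .$$

*Proof.* By truncation and (6), we may assume that $g$ is bounded. Let $p_y(\theta)$ be the posterior density with respect to $\pi$. Put $\partial=\Sigma\nabla_y$ and $\mathcal L=\partial\cdot\partial$. Differentiation gives $\partial p_y(\theta)=(\theta-\bar w)p_y(\theta)$ and $\partial\cdot\bar w=m$. Therefore
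$$\mathcal Lp_y(\theta_2)=\delta_2\,p_y(\theta_2),$$
$$\mathcal L\big[p_y(\theta_1)p_y(\theta_2)\big]=\big(\delta_1+\delta_2+2\langle\zeta_1,\zeta_2\rangle\big)\,p_y(\theta_1)p_y(\theta_2).$$

Let $G$ be bounded and smooth, with first and second derivatives of polynomial growth. For fixed $\theta$, Gaussian integration by parts gives
$$\mathbb E\,\mathcal LG(\theta+Z)=\mathbb E\big[G(\theta+Z)(\|Z\|^2-\mu)\big].\tag{7}$$

The functions $G$ used below meet this growth condition. Indeed, the posterior expectation of $\exp(\|y-\theta\|_{\Sigma^{-1}}^2/2)$ equals
$$\Big(\int e^{-\|y-\theta\|_{\Sigma^{-1}}^2/2}\,\pi(d\theta)\Big)^{-1}=e^{O(1+\|y\|^2)},$$
with a constant depending on $\pi$ and $\Sigma$. By Jensen's inequality, posterior second moments are $O(1+\|y\|^2)$.

First apply (7) at $\theta=\theta_1$ to $G(y)=\int g(\|\theta_1-\theta'\|^2/2)\,p_y(\theta')\,\pi(d\theta')$, and average over $\theta_1$. With $\chi_1=\|Y-\theta_1\|^2-\mu$, this gives
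$$\mathbb E[g(D)\delta_2]=\mathbb E[g(D)\chi_1].$$
By symmetry, $\mathbb E[g(D)\delta_1]$ has the same value.

Next apply (7) at $\theta=w$ to $G(y)=\mathbb E[g(D)\mid Y=y]$. With $\chi_0=\|Z\|^2-\mu$, this gives
$$\mathbb E\big[g(D)(\delta_1+\delta_2+2\langle\zeta_1,\zeta_2\rangle)\big]=\mathbb E[g(D)\chi_0].$$

Combining these with (5),
$$\mathbb E[g(D)(D-m)]=2\,\mathbb E[g(D)\chi_1]-\tfrac12\mathbb E[g(D)\chi_0].$$
Both $\chi_0$ and $\chi_1$ have mean zero and variance $\rho^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

No derivative of $g$ appears, so the lemma applies to threshold functions. This lets us control posterior fluctuations separately at each loss level.

### B.2 Fluctuations across a Given Level

Define $\Psi(r)=\mathbb E[(|D-m|-r)_+\mid Y]$ for $r\ge0$.

**Lemma 4.** *For every $c$,*
$$\mathbb E\,\Psi(|m-c|/5)\le21\rho+15\rho\log(1+\mu/\rho).$$

*Proof.* Let $J(t)=\mathbb E[(D-t)_+\mid Y]-(m-t)_+\ge0$. Since $\mathbb E[D\mid Y]=m$,
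$$\Psi(r)=J(m+r)+J(m-r),\qquad \int_{\mathbb R}J(t)\,dt=\tfrac12\mathbb E[(D-m)^2\mid Y].$$
Also $(m-t)_+\ge\mathbb P(D>t\mid Y)(m-t)$, so
$$J(t)\le\mathbb E[\mathbf 1\{D>t\}(D-m)\mid Y].$$
Apply Lemma 3 with $g(D)=\mathbf 1\{D>t\}$, and then with $g(D)=D$ using (6). We obtain
$$\mathbb EJ(t)\le\tfrac54\rho\quad\text{for all }t,\qquad \int\mathbb EJ(t)\,dt\le5\rho\mu.\tag{8}$$

Put $r=|m-c|/5$ and $r'=r+\rho$. The function $\Psi$ is nonincreasing and 1-Lipschitz, so
$$\Psi(r)\le\rho+\Psi(r')\le\rho+\frac1{r'}\int_{|t-m|\le r'}J(t)\,dt .$$
On this range $|t-c|\le6r'$. Hence $1/r'\le\kappa(t):=\min(1/\rho,\,6/|t-c|)$. Since $\kappa$ is deterministic,
$$\mathbb E\Psi(r)\le\rho+\int\kappa(t)\,\mathbb EJ(t)\,dt.$$

Over $|t-c|\le6(\rho+\mu)$, the integral of $\kappa$ is $12+12\log(1+\mu/\rho)$. Outside this range, $\kappa\le1/\mu$. Use the first bound of (8) inside the range and the second outside. ∎

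### B.3 From Accuracy to Fairness

**Lemma 5.** *For every $c$ and every model $v=\bar w+a$ determined by $Y$,*
$$\mathbb E\big[(\|v-w\|^2-c)_+\mid Y\big]\le(m-c)_++2\|a\|^2+5\Psi(|m-c|/5).$$

*Proof.* All expectations are conditional on $Y$. Write
$$\ell=\|v-\theta_1\|^2=m+\delta_1+\|a\|^2-2\langle a,\zeta_1\rangle.$$
Let $S=\{\theta:\|v-\theta\|^2>c\}$ if $m\le c$, and let $S$ be the complement of this set otherwise. Put
$$\mathbf 1_i=\mathbf 1\{\theta_i\in S\},\quad p=\mathbb E\mathbf 1_1,\quad \alpha=\mathbb E[\mathbf 1_1\delta_1],\quad \beta=\mathbb E[\mathbf 1_1\zeta_1].$$

If $m\le c$, then $(\ell-c)_+=\mathbf 1_1(\ell-c)$. Otherwise $(\ell-c)_+=(\ell-c)+\mathbf 1_1(c-\ell)$. In both cases,
$$\begin{aligned}\mathbb E(\ell-c)_+&\le(m-c)_++\|a\|^2+|\alpha|+2\|a\|\|\beta\|-p|m-c|\\&\le(m-c)_++2\|a\|^2+|\alpha|+\|\beta\|^2-p|m-c|.\end{aligned}\tag{9}$$

Let $r=|m-c|/5$ and $\Delta=\mathbb E[\mathbf 1_1|D-m|]$, so that $\Delta\le pr+\Psi(r)$. By (5), $\mathbb E[D-m\mid\theta_1]=\delta_1/2$, and hence $|\alpha|\le2\Delta$. Again by (5),
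$$\|\beta\|^2=\mathbb E[\mathbf 1_1\mathbf 1_2\langle\zeta_1,\zeta_2\rangle]=p\alpha-\mathbb E[\mathbf 1_1\mathbf 1_2(D-m)]\le3\Delta .$$
Thus $|\alpha|+\|\beta\|^2\le p|m-c|+5\Psi(r)$. Substitute this into (9). ∎

*Proof of Theorem 3.* Write $\varphi(x)=\varphi(0)+\int(x-c)_+\nu(dc)$, where $\nu$ is a measure on $[0,\infty)$ of mass at most one. Lemmas 4 and 5 give
$$\mathbb E\varphi(\|v-w\|^2)\le\mathbb E\varphi(m)+2\,\mathbb E\|v-\bar w\|^2+C\rho\log(2+\mu/\rho).$$
The quantity $\mathbb E\|v-\bar w\|^2$ is this device's accuracy regret. Every competing model $u$ has $\mathbb E[\|u-w\|^2\mid Y]\ge m$. Jensen's inequality and monotonicity then give $\mathbb E\varphi(\|u-w\|^2)\ge\mathbb E\varphi(m)$. Average over the benign devices. ∎

## C Proof of Theorem 4

In each construction the devices are independent, so it suffices to consider one device.

### C.1 Parts 1 and 2

Let $N$ be uniform on $\{n+1,\dots,2n\}$. Let $s=1$ with probability $2/3$ and $s=-1$ otherwise. Samples are Bernoulli$(1/2+s\Delta)$, with $\Delta=c_1/\sqrt n$.

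The log-likelihood ratio has second moment $O(c_1^2)$. For small $c_1$, the likelihood ratio therefore lies in $[2/3,3/2]$ with probability at least $1/2$. On that event, $b=\mathbb E[s\mid\text{data}]$ lies in $[1/7,1/2]$, and each sign has posterior probability at least $1/4$.

*Squared loss.* The model $1/2+\Delta t$ has test loss $1/4+\Delta^2(t^2-2st)$. Take $\varphi(x)=(x-1/4)_+$, which vanishes for $t=0$. On the event above, the two conditional regrets sum to at least
$$\Delta^2\big((t-b)^2+|t|/2\big)\ge\Delta^2/196.$$

*Classification error.* A classifier that predicts 1 with probability $(1+t)/2$, for $|t|\le1$, has test loss $1/2-s\Delta t$. Take $\varphi(x)=(x-1/2)_+$. The conditional regrets sum to at least
$$\Delta\big(b(1-t)+|t|/4\big)\ge\Delta/7.\qquad∎$$

### C.2 Part 3

We use Shannon's random codebook at capacity. Assume $d$ is even; otherwise add a known coordinate. Draw $2^{d/2}+1$ independent codewords $\theta_0,\theta_1,\dots\sim\mathcal N(0,I_d)$, and let the prior be uniform on them.

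When averaging over codebooks, symmetry lets us take $w=\theta_0$. Put $r=d/2$, $x_j=\theta_j-Y/2$ and $\varphi(\ell)=(\ell-1.05r)_+$. Given $Y$, the vector $x_0$ has law $\nu=\mathcal N(0,I_d/2)$. The linear rule $Y/2$ therefore has average $R_\varphi$ equal to $o(1)$.

The posterior weight of codeword $j$ is proportional to $e^{S(x_j)}$, where
$$S(x)=\|Y\|^2/8+\langle Y,x\rangle/2-\|x\|^2/2.$$
Given $Y$, the $x_j$ with $j\ge1$ are i.i.d. and independent of $x_0$. Comparing Gaussian densities gives
$$\mathbb E\Big[\sum_{j\ge1}\psi(x_j)\,\Big|\,Y\Big]=\int\psi\, e^{-S}d\nu.\tag{10}$$

Condition on a value of $Y$ with $|\|Y\|^2-2d|\le\sqrt d$, an event of constant probability. Write $x=(t,x')$, where $t$ is the coordinate along $Y$. For $|t|\le d^{1/4}$, we have $\partial S/\partial t=(1+o(1))\sqrt{d/2}$. Consequently
$$\int e^{-|S|}d\nu=o(1).\tag{11}$$

With constant $\nu$-probability, $|\|x'\|^2-r|\le\sqrt d$, and then $|S(0,x')|\le\frac58\sqrt d$. For such $x'$ and large $d$, the function $S$ crosses $[0,1]$ at values $|t|\le1$ and is negative for $t\in[-3,-2]$. It follows that:

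- $\beta:=\nu(S\le0)\ge c_1$;
- with probability at least $c_1/\sqrt d$, both $S(x_0)\in[0,1]$ and $\|x_0\|^2=(1+o(1))r$.

Now consider the other codewords. By (10) and (11), with probability $1-o(1)$ all of them have $S(x_j)\le0$. Let $\psi(x)=(1,\,x/\sqrt r,\,\|x\|^2/r-1)$, and consider
$$\sum_{j\ge1}\mathbf 1\{S(x_j)\le0\}\,e^{S(x_j)}\,\psi(x_j).$$
Its mean is $\int_{S\le0}\psi\,d\nu=(\beta,0,0)+o(1)$. Here we use $\|\int_{S\le0}x\,d\nu\|\le1$ and the concentration of $\|x\|^2$. Its total variance is at most $\int_{S\le0}e^S\|\psi\|^2d\nu$, which is $o(1)$ by (11) and Cauchy–Schwarz.

Thus, with probability $\Omega(d^{-1/2})$, the posterior of $w-Y/2$ has two parts:

- an atom at $x_0$, of mass $p\ge1/2-o(1)$;
- a remainder of mass $1-p=\Omega(1)$, whose normalized mean has norm $o(\sqrt r)$ and whose normalized second moment is $(1+o(1))r$.

On this event the posterior mean is $px_0+o(\sqrt r)$. Consider any model $Y/2+a$.

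- If $\|a\|\le\sqrt r/3$, its conditional accuracy regret is at least $(1/6-o(1))^2r$.
- Otherwise, its mean loss on the remainder is at least $(1+1/9-o(1))r$. By Jensen's inequality, its conditional expected $\varphi$-loss is $\Omega(r)$.

These bounds hold for all $a$ simultaneously. The average over codebooks of
$$\inf_V\big[\mathrm{Reg}(V)+R_\varphi(V)\big]-R_\varphi(Y/2)$$
is therefore $\Omega(\sqrt d)$. Some codebook attains at least this average, which proves the claim. ∎

### C.3 Part 4

Let $x$ be uniform on $\mathbb F_2^{n+1}$, with label $\langle w,x\rangle$. The coordinates of $w$ are independent. The first is Bernoulli$(2/3)$ and the others are uniform.

With probability at least $1/4$, the last $n$ columns of the design matrix form an invertible matrix. Exactly two parameters then fit the data. They have posterior probabilities $2/3$ and $1/3$, and they disagree on half of the inputs.

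On this event, the most accurate predictor has test loss $2/9$ with posterior probability $1/3$. Predicting $1/2$ wherever the two parameters disagree always gives test loss $1/8$. Make this change on that event only. For $\varphi(x)=(x-1/8)_+$, it lowers $R_\varphi$ by at least
$$\tfrac14\cdot\tfrac13\cdot\big(\tfrac29-\tfrac18\big)=\tfrac7{864}.\qquad∎$$
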